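# PACE: Beating the Oracle Design for Policy Evaluation in Linear Heteroscedastic Bandits

Claude

*Autonomous unpublished manuscript*

## Abstract

Data collection for policy evaluation in linear heteroscedastic bandits is judged against an oracle that knows the variances, follows the optimal design and uses weighted least squares. We ask when a learner that does not know the variances can beat this oracle, and by how much. With more than $d(d+1)/2$ generic actions, there are noise laws for which the learner's mean squared error (MSE) is smaller by an arbitrarily large factor. When the noise comes from a random reward parameter and $d\ge3$, the oracle is unbeatable on every action set exactly when the whitened parameter has the mean value property for harmonic polynomials. The gain never exceeds the largest free Fisher information of the standardized noise, so it is below $4.39$ for log-concave noise in every dimension. Finally, we give an algorithm, PACE (**P**olynomial **A**daptive **C**ollection for **E**valuation), that attains the optimal leading constant with an $\widetilde O(n^{-3/2})$ remainder, and we prove a local minimax lower bound with the same constant.

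## 1 INTRODUCTION

A policy for recommendation or treatment is usually tested on a small population before it is deployed. The aim of the test is to estimate the policy's expected reward. The experimenter is free to choose which actions are taken, and a good choice can save many samples.

Mukherjee, Xie, Hanna and Nowak (2024) study this choice in a linear heteroscedastic bandit. Action $a$ has a feature $x_a\in\mathbb R^d$, mean reward $x_a^\top\theta_*$ and variance $x_a^\top\Sigma_*x_a$. Their oracle knows $\Sigma_*$ and uses weighted least squares (WLS) with the design that minimizes its MSE. The regret of an algorithm is its MSE minus the oracle's.

Known-variance benchmarks are standard in this literature (Antos et al., 2008; Carpentier et al., 2015; Fontaine et al., 2021; Weltz et al., 2023). There, a variance model serves to learn the oracle's weights more quickly. Regression theory suggests a second use: under skewed noise, a variance model carries information about the mean (MaCurdy, 1982; Newey, 1993). It is not clear that this effect survives optimal design. The oracle needs at most $d$ linearly independent actions, and on those the quadratic model puts no restriction on the variances. We therefore ask:

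> **When can a learner that does not know the variances beat the oracle that does, and by how much?**

Our contributions are as follows.

**1.** We identify the action sets on which the oracle can be beaten. If the matrices $x_ax_a^\top$ are linearly independent, it never can. For more than $d(d+1)/2$ generic actions, suitable noise laws give an unbounded gain, whatever $\theta_*$, $\Sigma_*$ and the target policy are (Proposition 2).

**2.** We identify the populations for which the oracle is always optimal, when each reward comes from a user with a random parameter. For $d\ge3$, they are those whose whitened parameter averages every harmonic polynomial to its value at the origin (Theorem 1). Among product laws only Gaussians qualify. Among uniform laws on convex bodies only ellipsoids do. Some skewed laws also qualify.

**3.** We bound the gain by Voiculescu's free Fisher information (Theorem 2). The bound does not depend on the dimension, the actions or the number of moments used, and it can hold with equality.

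**4.** We give an unbiased adaptive algorithm that realizes the gain, and a matching first-order lower bound (Theorems 3 and 4). These two results use standard tools. They turn the first three into statements about all algorithms.

Related work is discussed in Appendix A.1.

## 2 PRELIMINARIES

There are $A\ge2$ actions, whose features $x_a\ne0$ span $\mathbb R^d$. Each pull of $a$ returns an independent sub-Gaussian reward with law $P_a$, where
$$r_a=x_a^\top\theta_*+\eta_a,\qquad \mathbb E\eta_a=0,\qquad \mathbb E\eta_a^2=\sigma_a^2=x_a^\top\Sigma_*x_a,\qquad \Sigma_*\succ0. \tag{1}$$
The target policy $\pi$ has value $v(\pi)=z^\top\theta_*$, where $z=\sum_a\pi(a)x_a$. We assume $z\neq0$. An algorithm makes $n$ adaptive pulls and outputs an estimate $Y_n$. Since $\pi$ is a policy, we write $\varpi=3.14159\ldots$ for the number.

For a design $b$, meaning a positive probability vector on the actions, let $\mathbf A_b=\sum_ab(a)x_ax_a^\top/\sigma_a^2$. The oracle loss is $V_1/n$, and regret is measured against it:
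$$V_1=\inf_b z^\top\mathbf A_b^{-1}z,\qquad \mathcal R_n=\mathbb E(Y_n-v(\pi))^2-V_1/n .$$

A *form* is a homogeneous polynomial. Let $\mathcal F_j\subseteq\mathbb R^A$ consist of the vectors $(q(x_a))_a$, where $q$ is a form of degree $j$. Write $M_j(a)=\mathbb Er_a^j$ and $m_j(a)=\mathbb E\eta_a^j$. Let $\mathcal M_k$ be the set of instances of (1) with $M_j\in\mathcal F_j$ for all $j\le k$. Because
$$M_2(a)=x_a^\top(\Sigma_*+\theta_*\theta_*^\top)x_a,$$
**the class $\mathcal M_2$ is exactly model (1).**

The usual source of quadratic variances is the *random-parameter model* $r_a=x_a^\top\vartheta$. Here $\vartheta$ is sub-Gaussian, has mean $\theta_*$ and covariance $\Sigma_*$, and is drawn afresh in each round. Such an instance lies in every $\mathcal M_k$.

Only our algorithm needs the following assumption. Put $\phi(r)=(r,\dots,r^k)^\top$ and $C_a=\operatorname{Cov}\phi(r_a)$.

**Assumption 1.** There are $B,\lambda>0$ such that $\mathbb E\exp(r_a^2/B^2)\le2$ and $C_a\succeq\lambda I$ for all $a$.

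Such constants exist whenever every reward takes more than $k$ values.

## 3 OPTIMAL DESIGN BEYOND WEIGHTED LEAST SQUARES

We begin with an instance on which the oracle loses. We then define a design problem that captures the effect and compare its value with $V_1$.

**Motivating Example:** Take six actions $x_a=(1,\cos\frac{a\varpi}3,\sin\frac{a\varpi}3)$ and the uniform target policy. Let $\eta_a$ have the law of $(-1)^a\varepsilon$, where $\varepsilon$ has mean $0$ and variance $\sigma^2$. This is model (1) with $\Sigma_*=\sigma^2I/2$. The oracle samples uniformly and has $V_1=\sigma^2$.

The features satisfy $\sum_a(-1)^ax_ax_a^\top=0$. Hence $\sum_a(-1)^ar_a^2$ has mean zero for every $\theta_*$ and $\Sigma_*$, and
$$\tfrac16\sum_a\big(r_a-c(-1)^ar_a^2\big)$$
is unbiased for $v(\pi)$ for every $c$. At $\theta_*=0$, each summand has the law of $\pm(\varepsilon-c\varepsilon^2)$. The best $c$ multiplies the oracle's MSE by $1-\rho^2$, where $\rho=\operatorname{corr}(\varepsilon,\varepsilon^2)$.

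In general, let $\mathcal G_k$ be the set of tuples of polynomials $g_a(r)=\sum_{j=1}^k\beta_{aj}r^j$ such that
$$\sum_ag_a(x_a^\top w)=z^\top w\qquad\text{for all }w\in\mathbb R^d. \tag{2}$$
Powers of linear forms span the forms of each degree. So (2) is equivalent to
$$\sum_a\beta_{a1}x_a=z,\qquad (\beta_{aj})_a\perp\mathcal F_j\quad(2\le j\le k). \tag{3}$$

**Proposition 1.** *Consider an instance in $\mathcal M_k$ and $g\in\mathcal G_k$. Pull each action $nb(a)$ times, average $g_a$ over its rewards, and add the averages. The result is unbiased for $v(\pi)$ and has MSE $\frac1n\sum_a\operatorname{Var}g_a(r_a)/b(a)$.*

**Proof.** The mean is $\sum_j\sum_a\beta_{aj}M_j(a)$, which equals $z^\top\theta_*$ by (3). The variance follows from independence. ∎

Accordingly, define
$$V_k(b)=\min_{g\in\mathcal G_k}\sum_a\frac{\operatorname{Var}g_a(r_a)}{b(a)},\qquad V_k=\inf_bV_k(b)=\min_{g\in\mathcal G_k}\Big(\sum_a\operatorname{sd}g_a(r_a)\Big)^2. \tag{4}$$
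The last equality is Cauchy–Schwarz. The map $g_a(s)\mapsto g_a(x_a^\top\theta_*+s)-g_a(x_a^\top\theta_*)$ is a bijection of $\mathcal G_k$, so we may replace $r_a$ by $\eta_a$ in (4). Lemma 1 in Appendix A.3 shows that $k=1$ recovers the oracle's $V_1$.

We call $V_1/V_k\ge1$ the *gain*. Section 4 shows that $V_k/n$ is the best attainable MSE in $\mathcal M_k$, to first order.

### 3.1 Computation of the design

We have $\operatorname{sd}g_a(r_a)=\|\beta_a\|_{C_a}$, where $\|\beta\|_C^2=\beta^\top C\beta$. So (4) is a second-order cone program with the linear constraints (3). Its optimal sampling proportions are $b(a)\propto\|\beta_a\|_{C_a}$.

### 3.2 When the oracle is optimal

We first fix the actions and vary the noise. Let $\mathcal A_0$ be the set of actions that occur in some linear dependence among the matrices $x_ax_a^\top$.

**Proposition 2 (Action sets).** *If $\mathcal A_0$ is empty, then $V_2=V_1$ for every instance of (1). If $z\in\operatorname{span}\{x_a:a\in\mathcal A_0\}$, then for every $\theta_*$ and $\Sigma_*$ there are noise laws with densities that make $V_2/V_1$ arbitrarily small.*

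For generic features with $A>d(d+1)/2$, every action lies in $\mathcal A_0$. The second case then applies to every target policy. The proof is in Appendix A.4.

We next fix the population and vary the actions.

**Theorem 1 (Populations).** *Let $d\ge3$ and $k\ge2$. Fix the law of $\vartheta$ in the random-parameter model, and put $\xi=\Sigma_*^{-1/2}(\vartheta-\theta_*)$. The following are equivalent.*

- *(a) $V_k=V_1$ for every action set and target policy.*
- *(b) $V_k(b)=V_1(b)$ for every action set, target policy and design.*
- *(c) $V_k(b)=V_1(b)$ for one target policy and one design, on one action set on which no nonzero form of degree $k+2$ vanishes.*
- *(d) $\|x\|^2$ divides the form $\mathbb E(x^\top\xi)^j$ for $3\le j\le k+1$.*
- *(e) $\mathbb Eh(\xi)=h(0)$ for every harmonic polynomial $h$ of degree at most $k+1$.*

**Proof (Overview).** WLS is optimal for a design exactly when it is uncorrelated with every polynomial control variate. This is a divisibility condition on the moments. To pass from designs to the oracle, we use actions of equal variance, on which a design of full support is optimal. The full proof is in Appendix A.5. ∎

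The implication (a)⇒(e) fails for $d=2$ (Remark 1 in Appendix A.5). Call the law of $\vartheta$ *unbeatable* if (a) holds for every $k$.

**Corollary 1.** *Let $d\ge3$.*

1. *Elliptical laws are unbeatable. So is the law of Brownian motion at a positive bounded stopping time, which may be skewed.*
2. *A law with independent coordinates is unbeatable if and only if it is Gaussian.*
3. *The uniform law on a convex body is unbeatable if and only if the body is an ellipsoid.*

### 3.3 How much the oracle can lose

Classical Fisher information limits what a learner can extract from the shape of the noise. However, it is infinite for laws as simple as the uniform one. Its analogue in free probability also limits the gain, and it requires no smoothness.

**Theorem 2 (Size of the gain).** *Consider an instance in $\mathcal M_k$ whose rewards have densities $f_a\in L^3(\mathbb R)$. Then*
$$\frac{V_1}{V_k}\le\max_a\Phi_a,\qquad \Phi_a=\frac{4\varpi^2}{3}\,\sigma_a^2\int f_a^3 .$$
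*If the densities are log-concave, then $V_1/V_k\le4\varpi^2/9<4.39$ for all $d$, $A$ and $k$.*

Here $\Phi_a$ is the free Fisher information of $\eta_a/\sigma_a$ (Voiculescu, 1993), normalized to equal $1$ for the semicircle law.

**Proof (Overview).** We replace each polynomial $g_a$ by a linear function. Its slope is the mean slope of the chord of $g_a$ between two independent rewards. The moment structure keeps the estimator unbiased, and an identity for the Hilbert transform bounds the increase in variance. The full proof is in Appendix A.6. ∎

## 4 PACE AND REGRET ANALYSIS

The design (4) depends on unknown moments. We now learn them while collecting data.

### 4.1 Details of Algorithm PACE

PACE is given a map $\psi$ from actions to $\mathbb R^p$, with spanning image, such that $M_1(a),\dots,M_{2k}(a)$ are linear in $\psi(a)$. The one-hot map always works, with $p=A$. In the random-parameter model, monomials give $p\le\binom{d+2k}{2k}$, however large $A$ is.

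Choose $p$ actions whose vectors $\psi(a)$ have the largest absolute determinant, and use these vectors as the coordinate basis. By Cramer's rule, $\|\psi(a)\|_\infty\le1$ for all $a$.

**Algorithm 1 (PACE).** *Input:* features, $\pi$, $k$, $\psi$, budget $n$ and confidence parameter $\alpha$.

1. Pull each basis action $\lceil\sqrt n\rceil$ times. Set $\Gamma=p\lceil\sqrt n\rceil$.
2. For $t=\Gamma+1,\dots,n$:
   - For $j\le2k$, regress the past values $r_s^j$ on $\psi(a_s)$. Let $\widehat M_j(a)$ be the fitted values, clipped to $[-n,n]$.
   - Set $\widehat\mu_a=(\widehat M_j(a))_{j\le k}$. Let $\widehat C_a$ be the matrix $(\widehat M_{i+j}(a)-\widehat M_i(a)\widehat M_j(a))_{i,j\le k}$ with its eigenvalues clipped to $[1/n,n]$.
   - Set $G_t=\sum_{s<t}\psi(a_s)\psi(a_s)^\top$ and $\epsilon_a=\alpha\|\psi(a)\|_{G_t^{-1}}$.
   - Let $\beta$ minimize $\sum_a(1-\epsilon_a)\|\beta_a\|_{\widehat C_a}$ subject to (3).
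   - Draw $a_t$ from $b_t(a)\propto\|\beta_a\|_{\widehat C_a}$, observe $r_t$, and set
$$Z_t=\sum_a\beta_a^\top\widehat\mu_a+\frac{\beta_{a_t}^\top(\phi(r_t)-\widehat\mu_{a_t})}{b_t(a_t)}.$$
3. Output the average $Y_n$ of $Z_{\Gamma+1},\dots,Z_n$.

### 4.2 Regret Analysis of PACE

**Theorem 3 (Regret of PACE).** *Consider an instance in $\mathcal M_k$ that satisfies Assumption 1. There is $c_0=c_0(k,B,\lambda)$ such that, if $\alpha\ge c_0\sqrt p(\log n)^{k+1/2}$ and $n\ge\max\{c_0,16\alpha^4p^2\}$, then $Y_n$ is unbiased and*
$$\mathcal R_n\le-\frac{V_1-V_k}{n}+\frac{44\,\alpha\sqrt{p\log n}\;V_k}{n^{3/2}}+\frac1{n^2}.$$

**Discussion of Regret:** The choice $\alpha=\sqrt p(\log n)^{k+1}$ needs no knowledge of $B$ or $\lambda$ and is valid for all large $n$. It gives a remainder of $\widetilde O(pV_kn^{-3/2})$. So whenever $V_k<V_1$, the regret is negative and of the same order as the oracle's entire loss.

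This does not conflict with the lower bound of Mukherjee et al. (2024), which scores every design by its WLS variance. They conjecture that this score bounds the true regret from below. Theorem 3 shows that no such statement can cover arbitrary estimators.

**Proof (Overview).** Each $Z_t$ is conditionally unbiased. Optimism bounds its conditional variance by $V_k(1+10\sum_ab_t(a)\epsilon_a)$, and the widths are summed by a determinant argument. The full proof is in Appendix B. ∎

### 4.3 Lower Bound

For a class $\mathcal M$ and an instance $P\in\mathcal M$, let $\mathcal N_\delta$ be the set of $Q\in\mathcal M$ with $|dQ_a/dP_a-1|\le\delta$ for all $a$.

**Theorem 4 (Lower Bound).** *For $\mathcal M=\mathcal M_k$ with $k\ge2$, and every $\delta>0$,*
$$\liminf_{n\to\infty}\ \inf_{\text{algorithms}}\ \sup_{Q\in\mathcal N_\delta}n\,\mathbb E_Q(Y_n-v_Q(\pi))^2\ge V_k(P).$$
*The same holds with $k=A$ when $\mathcal M$ is the random-parameter model, provided that no two features are parallel and that $\vartheta$ has a density that is positive and continuous on a connected open set $U$ and zero elsewhere.*

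**Proof (Overview).** Duality turns (4) into a least favorable perturbation of the rewards, to which we apply the van Trees inequality. The full proof is in Appendix C. ∎

If $P$ satisfies Assumption 1 and $\delta\le1/2$, then every $Q\in\mathcal N_\delta$ satisfies it with constants $(2B,\lambda/2)$. Also $V_k(Q)\le(1+\delta)V_k(P)$. Theorems 3 and 4 therefore match as $\delta\to0$.

## 5 EXAMPLES

These examples are exact calculations; we report no simulations. The first three use the six actions of Section 3, for which
$$V_2=(1-\rho^2)V_1. \tag{5}$$
The motivating example gives "$\le$". For "$\ge$", note that $\operatorname{sd}(\beta_{a1}\eta_a+\beta_{a2}\eta_a^2)\ge|\beta_{a1}|\sigma\sqrt{1-\rho^2}$ and $\sum_a\beta_{a1}=1$.

**Three user types:** Let $\vartheta-\theta_*=(\gamma G,\sqrt2\cos\omega,\sqrt2\sin\omega)$. Here $G$ is standard normal and $\omega$ is independent and uniform on $\{0,2\varpi/3,4\varpi/3\}$. Then $\varepsilon=W+\gamma G$ with $W\in\{\sqrt2,-1/\sqrt2\}$, and
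$$V_1=1+\gamma^2,\qquad V_2\le\operatorname{Var}(\varepsilon-\sqrt2\varepsilon^2)=9\gamma^2+4\gamma^4 .$$
So the gain is unbounded within the random-parameter model. Since $\Phi_a=O(\gamma^{-2})$ as $\gamma\to0$, Theorem 2 has the right order for large gains.

**Tilted semicircle:** Let $\varepsilon$ be the centered version of the density $(1+\gamma s)\sqrt{4-s^2}/(2\varpi)$ on $[-2,2]$, with $|\gamma|\le1/2$. Before centering, its first four moments are $\gamma,1,2\gamma,2$, and $\int f^3=3(1+2\gamma^2)/(4\varpi^2)$. By (5),
$$V_1/V_2=(1-\gamma^2)(1+2\gamma^2)=\Phi_a .$$
Thus Theorem 2 holds with equality, at a gain above $1$ when $\gamma\ne0$.

**Exponential noise:** A centered exponential variable has $\rho^2=1/2$. Its truncations are log-concave and sub-Gaussian, and their gains tend to $2$. The best constant for log-concave noise therefore lies between $2$ and $4.39$.

**Factorial experiments:** Take the actions $(1,u)$ with $u\in\{\pm1\}^{d-1}$, a positive $\pi$, and a parameter $\vartheta$ with uncorrelated coordinates. By Lemma 1, on-policy sampling is an oracle design. Suppose three distinct slope coordinates have a nonzero mixed central moment. Then $m_3$ has Fourier degree three on the cube, so $m_3\notin\mathcal F_2$ and $V_2<V_1$.

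## 6 CONCLUSIONS AND FUTURE DIRECTIONS

The known-variance oracle is not the limit of policy evaluation in linear heteroscedastic bandits. We characterized the action sets and the populations for which it is always optimal, and we bounded how much it can lose.

The gain relies on the moment model. If $M_2$ departs from a quadratic form by $\Delta_a$, the estimator of Proposition 1 has bias $\sum_a\beta_{a2}\Delta_a$, while WLS stays unbiased. We leave open the best trade-off under such misspecification, the sharp log-concave constant, and the optimal remainder in Theorem 3.

## A APPENDIX

### A.1 Related Works and Motivations

Our model and benchmark come from Mukherjee et al. (2024). Weltz et al. (2023) estimate the same variance model and use it to weight least squares. Dragazis et al. (2026) consider several target policies in linear bandits.

The efficiency gain from higher moments is classical (MaCurdy, 1982; Chamberlain, 1987; Newey, 1993). Yin and Zhou (2017) study designs for such an estimator under identically distributed skewed errors. Program (4) is a multiresponse form of Elfving's (1952) problem, as in Dette and Holland-Letz (2009) and Sagnol (2011).

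The polynomial moments of random-coefficient models are a standard tool for identification and estimation (Beran and Hall, 1992; Hermann and Holzmann, 2021). Botosaru and Powell (2026) give efficiency bounds for moment restrictions of a fixed order in panels. D'Ariano and Paris (1999) use the corresponding zero-mean functions to reduce variance in tomography.

We know of no earlier version of Theorem 1 or Theorem 2. The first is in the spirit of Kagan, Linnik and Rao (1965), who characterize the normal law by optimality of the sample mean. PACE combines optimistic design, as in Fontaine et al. (2021), with an augmented importance-weighted estimator, as in Kato et al. (2020). Theorem 4 follows the usual least favorable submodel argument; see Armstrong (2022) for adaptive designs.

### A.2 Probability and Analysis Tools

**(T1) Hilbert transform.** For real $f\in L^3(\mathbb R)$, the functions $H_\epsilon f(s)=\int_{|s-t|>\epsilon}f(t)/(s-t)\,dt$ converge in $L^3$ to a limit $Hf$ as $\epsilon\to0$ (M. Riesz). Moreover, $\int f(Hf)^2=\frac{\varpi^2}3\int f^3$. This identity, used by Voiculescu (1993), is the real part of $\int(f+iHf/\varpi)^3=0$, which holds because the integrand lies in the Hardy space $H^1$.

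**(T2) Białobrzeski and Nayar (2021, Corollary 2, order 3).** A log-concave density $f$ with variance $\sigma^2$ satisfies $\sigma^2\int f^3\le1/3$.

**(T3) Walsh (1929).** If $K\subset\mathbb R^d$ is compact with connected complement, every function harmonic near $K$ is a uniform limit on $K$ of harmonic polynomials.

**(T4) Kuran (1972).** Let $D\ni0$ be a domain of finite volume. If every integrable harmonic function $h$ on $D$ has average $h(0)$, then $D$ is a ball.

**(T5) Abbasi-Yadkori et al. (2011, Theorem 1).** Let $\psi_s$ be predictable vectors, and let $\zeta_s$ be conditionally centered and $R$-sub-Gaussian. Put $G_t=\sum_{s<t}\psi_s\psi_s^\top$. With probability at least $1-\delta$, for all $t$,
$$\Big\|\sum_{s<t}\psi_s\zeta_s\Big\|^2_{(I+G_t)^{-1}}\le R^2\big(\log\det(I+G_t)+2\log(1/\delta)\big).$$

**(T6) Van Trees inequality (Gill and Levit, 1995).** Suppose a smooth family indexed by $s\in[-\tau,\tau]$ has Fisher information at most $J$. Then every estimator of $v+\Lambda s$ has maximal MSE at least $\Lambda^2/(J+\varpi^2/\tau^2)$.

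### A.3 Optimality of WLS for a Fixed Design

**Lemma 1.** *Let $b$ be a design and $y=\mathbf A_b^{-1}z$.*

1. *$V_1(b)=z^\top\mathbf A_b^{-1}z$.*
2. *$V_k(b)=V_1(b)$ if and only if $\big((y^\top x_a)\,m_{j+1}(a)/\sigma_a^2\big)_a\in\mathcal F_j$ for $2\le j\le k$.*
3. *Suppose $\pi$ is positive, $\sigma_a=\sigma$ for all $a$, and some vector $e$ has $e^\top x_a=1$ for all $a$. Then $V_1=V_1(\pi)=\sigma^2$, and $y^\top x_a=\sigma^2$ when $b=\pi$.*

**Proof.** Put $u_a=b(a)y^\top x_a/\sigma_a^2$. Then $\sum_au_ax_a=z$, so $g_a(s)=u_as$ belongs to $\mathcal G_1$. Its objective value is $y^\top\mathbf A_by=z^\top\mathbf A_b^{-1}z$.

The objective $\sum_a\operatorname{Var}g_a(\eta_a)/b(a)$ is a convex quadratic on the affine space $\mathcal G_k$. The directions of this space are spanned by the tuples $(c_as^j)_a$ with $c\perp\mathcal F_j$ and $1\le j\le k$. The derivative at $g$ in such a direction is
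$$2\sum_ac_a(y^\top x_a)\,m_{j+1}(a)/\sigma_a^2 .$$
It always vanishes for $j=1$, which proves part 1. Requiring it to vanish for the other $j$ gives part 2.

For part 3, we have $\mathbf A_\pi(\sigma^2e)=z$. Hence $y=\sigma^2e$ and $V_1(\pi)=\sigma^2$. Every element of $\mathcal G_1$ has $\sum_a\beta_{a1}=e^\top z=1$, so $V_1\ge\sigma^2$. ∎

### A.4 Proof of Proposition 2

The condition $c\perp\mathcal F_2$ means that $\sum_ac_ax_ax_a^\top=0$. If $\mathcal A_0$ is empty, then $\mathcal G_2=\mathcal G_1$.

Otherwise, a generic $c\perp\mathcal F_2$ has support exactly $\mathcal A_0$. Write $z=\sum_{a\in\mathcal A_0}u_ax_a$. Set $g_a(s)=u_as+c_as^2$ on $\mathcal A_0$ and $g_a=0$ elsewhere, so that $g\in\mathcal G_2$.

For $a\in\mathcal A_0$, the equation $g_a(s)=c_a\sigma_a^2$ has two real roots with product $-\sigma_a^2$. The centered law on these roots has variance $\sigma_a^2$. Give $\eta_a$ this law, and use Gaussian noise outside $\mathcal A_0$. Every $g_a(\eta_a)$ is then constant.

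Now replace $\eta_a$ by $\sqrt{1-\gamma}\,\eta_a+\sqrt\gamma\,\sigma_aG$, with $G$ an independent standard normal. The noises have densities and unchanged variances. As $\gamma\to0$ we get $V_2\to0$, while $V_1>0$ is fixed. ∎

### A.5 Proofs of Theorem 1 and Corollary 1

Replacing each $x_a$ by $\Sigma_*^{1/2}x_a$ leaves $\mathcal G_k$ unchanged, so we may assume $\eta_a=x_a^\top\xi$. Write $m_j(x)=\mathbb E(x^\top\xi)^j$. Then $m_1=0$ and $m_2=\|x\|^2$.

**(d)⇒(b).** Under (d), $(y^\top x)m_{j+1}(x)/\|x\|^2$ is a form of degree $j$. Apply Lemma 1.

**(b)⇒(a) and (b)⇒(c).** For (a), take the infimum over $b$. For (c), suitable action sets exist because the forms of degree $k+2$ make up a finite-dimensional space.

**(c)⇒(d).** Let $2\le j\le k$. By Lemma 1, there is a form $q$ of degree $j$ such that $(y^\top x)m_{j+1}(x)-\|x\|^2q(x)$ vanishes on the actions. After multiplication by $x_1^{k-j}$ it has degree $k+2$, so it vanishes identically. The polynomial $\|x\|^2$ is irreducible and $y\neq0$. Hence $\|x\|^2$ divides $m_{j+1}$.

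**(a)⇒(d).** Let $u,u'$ be orthonormal. Since $d\ge3$, there is a unit vector $e$ orthogonal to both. Let
$$S=\{e+w:\ w\perp e,\ \|w\|=1\}.$$
Choose a finite subset of $S$ such that every polynomial of degree at most $k+1$ that vanishes on it vanishes on $S$. This subset spans $\mathbb R^d$. Take it as the action set, with $\pi$ uniform.

All variances equal $2$. Part 3 of Lemma 1 and (a) give
$$V_1=V_k\le V_k(\pi)\le V_1(\pi)=V_1.$$
By parts 2 and 3, for $2\le j\le k$ the form $m_{j+1}$ agrees on the actions with a form of degree $j$. The two therefore agree on $S$.

It follows that $t\mapsto m_{j+1}(e+u\cos t+u'\sin t)$ is a trigonometric polynomial of degree at most $j$. Its coefficient at frequency $j+1$ is $2^{-j-1}m_{j+1}(u-iu')$, which must vanish. Every complex zero of $\sum_lx_l^2$ is a real multiple of some such $u-iu'$. So $m_{j+1}$ vanishes at all these zeros.

Divide $m_{j+1}$ by $\|x\|^2$ as a polynomial in the first coordinate. The remainder is $x_1q_1(x')+q_0(x')$, where $x'=(x_2,\dots,x_d)$. It vanishes at $x_1=\pm i\|x'\|$ for every real $x'$. Hence $q_0=q_1=0$.

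**(d)⇔(e).** On forms of degree $j$, use the inner product $\langle h,q\rangle=h(\partial)q$. Multiplication by $\|x\|^2$ is adjoint to the Laplacian. So the multiples of $\|x\|^2$ are the orthogonal complement of the harmonic forms. Also $\langle h,m_j\rangle=j!\,\mathbb Eh(\xi)$. Thus $\|x\|^2$ divides $m_j$ exactly when every harmonic form of degree $j$ has mean zero. This is automatic for $j=1,2$. Finally, the homogeneous parts of a harmonic polynomial are harmonic. ∎

**Proof of Corollary 1.** *Part 1.* For an elliptical law, $\xi$ is rotation invariant, and (e) is the mean value theorem.

Let $W$ be Brownian motion and $\tau$ a positive bounded stopping time. Optional stopping gives $\operatorname{Cov}W_\tau=(\mathbb E\tau)I$ and $\mathbb Eh(W_\tau)=h(0)$ for harmonic polynomials $h$. So (e) holds. For $\tau=2+\mathbf 1\{W_1^{(1)}>0\}$, the first coordinate has third moment $3\,\mathbb E\max\{W_1^{(1)},0\}>0$.

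*Part 2.* Suppose the law is unbeatable. For $j\ge3$, the $j$th cumulant of $x^\top\xi$ is $\sum_l\kappa_{jl}x_l^j$, where $\kappa_{jl}$ is the $j$th cumulant of $\xi_l$. It is also a polynomial without constant term in $m_2,\dots,m_j$. By (d), it vanishes at $(i,\cos t,\sin t,0,\dots,0)$ for all $t$. Its second derivative at $t=0$ is $-j\kappa_{j2}$, so $\kappa_{j2}=0$. Permuting coordinates shows that all cumulants above the second vanish. Hence $\xi$ is Gaussian. The converse is part 1.

*Part 3.* Let $\xi$ be uniform on $K$ and satisfy (e) for all $k$. The centroid $0$ is interior to $K$. Let $h$ be integrable and harmonic on the interior. For $0<s<1$, the function $h(s\,\cdot)$ is harmonic near $K$. By (T3) and (e), the average of $h$ over $sK$ is $h(0)$. Letting $s\to1$ and applying (T4) shows that $K$ is a ball. The converse is part 1. ∎

**Remark 1 (The plane).** For $d=2$ and fixed $k$, (a) holds whenever the moments of $\xi$ up to order $2k$ are close enough to Gaussian ones. So (a) does not imply (e).

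To prove this, rescale the features to unit length, absorbing the scale into $g_a$. Linear programming duality gives $y$ with $y^\top z=\sqrt{V_1}$ and $\max_a|t_a|=1$, where $t_a=y^\top x_a$. In particular $\|y\|\ge1$. Measure the angle $\omega$ from $y$, and let $\operatorname{Re}(c_je^{i(j+1)\omega})$ be the top-frequency term of $m_{j+1}$ on the unit circle. The function
$$\Delta_j=-4\|y\|^{-2}\big(1-(y^\top x)^2\big)\operatorname{Re}(c_je^{i(j-1)\omega})$$
has the same top term and parity, so $m_{j+1}-\Delta_j\in\mathcal F_{j-1}$.

For $g\in\mathcal G_k$, put $\ell_a=\mathbb E[\eta_ag_a(\eta_a)]$ and $\nu_a=\|(\beta_{aj})_{j\ge2}\|$. Let $\lambda I$ be a lower bound for $\operatorname{Cov}\phi(x^\top\xi)$ over unit $x$. By (3) and by projection on $\eta_a$, respectively,
$$\sum_at_a\ell_a\ge\sqrt{V_1}-4\|c\|\sum_a(1-t_a^2)\nu_a,\qquad \operatorname{sd}g_a(\eta_a)\ge\sqrt{\ell_a^2+\lambda\nu_a^2}\ge t_a\ell_a+\sqrt{\lambda(1-t_a^2)}\,\nu_a .$$
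Thus $V_k=V_1$ once $4\|c\|\le\sqrt\lambda$, which holds near the Gaussian.

### A.6 Proof of Theorem 2

Take $g\in\mathcal G_k$ and an independent copy $r_a'$ of $r_a$. Define
$$u_a=\mathbb E\,\frac{g_a(r_a)-g_a(r_a')}{r_a-r_a'}=\sum_{j=1}^k\beta_{aj}\sum_{i=0}^{j-1}M_i(a)M_{j-1-i}(a).$$

**Step 1 (Unbiasedness).** The inner sum belongs to $\mathcal F_{j-1}$. Its product with any coordinate of $x_a$ belongs to $\mathcal F_j$. By (3), the terms with $j\ge2$ contribute nothing to $\sum_au_ax_a$. Hence $\sum_au_ax_a=z$, and so $\sqrt{V_1}\le\sum_a|u_a|\sigma_a$.

**Step 2 (Variance).** Put $\bar g=g_a-\mathbb Eg_a(r_a)$ and $f=f_a$. By dominated convergence and symmetry,
$$u_a=\lim_{\epsilon\to0}\iint_{|s-t|>\epsilon}\frac{\bar g(s)-\bar g(t)}{s-t}f(s)f(t)\,ds\,dt=2\lim_{\epsilon\to0}\int\bar gf\,H_\epsilon f .$$
Cauchy–Schwarz bounds the square of the last integral by $\operatorname{Var}g_a(r_a)\int f(H_\epsilon f)^2$. By (T1) and Hölder's inequality, $\int f(H_\epsilon f)^2\to\frac{\varpi^2}3\int f^3$. Therefore
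$$|u_a|\sigma_a\le\sqrt{\Phi_a}\,\operatorname{sd}g_a(r_a).$$

Sum over $a$ and minimize over $g$ to obtain the first claim. The log-concave bound follows from (T2). ∎

## B Bandit Regret Proofs

We prove Theorem 3. Constants $c$ and $c_1$ depend only on $(k,B,\lambda)$, and $c_0\ge3$ is chosen large in terms of them.

For $t>\Gamma$ we have $G_t\succeq\sqrt nI$. Hence $\|\psi(a)\|^2_{G_t^{-1}}\le p/\sqrt n$ and $\epsilon_a\le1/2$. Also $\Gamma\le2p\sqrt n\le n/2$.

**Step 1 (Conditional mean and variance).** Let $\mu_a=\mathbb E\phi(r_a)$ and $D_a=C_a+(\mu_a-\widehat\mu_a)(\mu_a-\widehat\mu_a)^\top$. We have $b_t(a)=0$ only if $\beta_a=0$. So, given the past, $Z_t$ has mean $\sum_a\beta_a^\top\mu_a=v(\pi)$ and variance
$$\operatorname{Var}_tZ_t\le\sum_{a:\,b_t(a)>0}\|\beta_a\|_{D_a}^2/b_t(a). \tag{6}$$

Put $\widehat S=\sum_a\|\beta_a\|_{\widehat C_a}$. Comparison with the feasible point $g_a(r)=\pi(a)r$ gives $\widehat S\le2\sqrt n$. Clipping gives $D_a\preceq cn^3\widehat C_a$. Thus $\operatorname{Var}_tZ_t\le cn^4$ always. It follows that $Y_n$ is unbiased, with MSE $(n-\Gamma)^{-2}\sum_{t>\Gamma}\mathbb E\operatorname{Var}_tZ_t$.

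**Step 2 (Concentration).** Let $L=B\sqrt{8\log n}$. Each reward exceeds $L$ in absolute value with probability at most $2n^{-8}$. By Cauchy–Schwarz, replacing $r^j$ by $r^j\mathbf 1\{|r|\le L\}$ changes its mean by at most $cn^{-4}\le1/n$. These biases $e_s$ satisfy
$$\Big\|\sum_{s<t}\psi(a_s)e_s\Big\|_{G_t^{-1}}\le\Big(\sum_{s<t}e_s^2\Big)^{1/2}\le1.$$

Apply (T5) to the centered truncated powers, with $R=L^j$ and $\delta=n^{-6}$. Use $\det(I+G_t)\le(1+n)^p$ and $G_t^{-1}\preceq2(I+G_t)^{-1}$. With probability at least $1-cn^{-6}$, for all $t>\Gamma$, all $a$ and all $j\le2k$,
$$|\widehat M_j(a)-M_j(a)|\le c_1\sqrt p(\log n)^{k+1/2}\|\psi(a)\|_{G_t^{-1}}\le(c_1/c_0)\,\epsilon_a .$$

On this event, for $c_0$ large, no clipping occurs, and both $\|\widehat C_a-C_a\|$ and $\|\widehat\mu_a-\mu_a\|^2$ are at most $\lambda\epsilon_a/4$. Consequently
$$(1-\epsilon_a)^2\widehat C_a\preceq C_a,\qquad D_a\preceq(1+\epsilon_a)\widehat C_a . \tag{7}$$

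**Step 3 (Optimism).** Let $\bar\epsilon_t=\sum_ab_t(a)\epsilon_a\le1/2$. The minimum found by PACE equals $(1-\bar\epsilon_t)\widehat S$. Under (7), comparison with the minimizer of (4) shows that it is at most $\sqrt{V_k}$. Then (6) gives
$$\operatorname{Var}_tZ_t\le(1+\bar\epsilon_t)\widehat S^2\le\frac{1+\bar\epsilon_t}{(1-\bar\epsilon_t)^2}V_k\le(1+10\bar\epsilon_t)V_k .$$
By Step 1, the failure event adds at most $cn^{-2}$ to $\mathbb E\operatorname{Var}_tZ_t$.

**Step 4 (Summation).** Let $w_t=\|\psi(a_t)\|_{G_t^{-1}}\le1$, so that $\mathbb E\bar\epsilon_t=\alpha\mathbb Ew_t$. We have
$$\sum_{t>\Gamma}w_t^2\le2\sum_{t>\Gamma}\log(1+w_t^2)=2\log\frac{\det G_{n+1}}{\det G_{\Gamma+1}}\le p\log n .$$
Hence $\sum_t\mathbb E\bar\epsilon_t\le\alpha\sqrt{np\log n}$. Using $n-\Gamma\ge n/2$ and $(n-\Gamma)^{-1}\le n^{-1}+4pn^{-3/2}$, we obtain
$$\mathbb E(Y_n-v(\pi))^2\le\frac{V_k}n+\frac{(4p+40\alpha\sqrt{p\log n})V_k}{n^{3/2}}+\frac{c}{n^3}.$$
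The theorem follows because $p\le\alpha\sqrt{p\log n}$ and $n\ge c$. ∎

## C Regret Lower Bound

We prove Theorem 4.

**Step 1 (Perturbations).** We define a linear space $\mathcal H$ of tuples $h=(h_a)$ of bounded centered functions.

- For $\mathcal M_k$, take the tuples with $(\mathbb E[h_a(r_a)r_a^j])_a\in\mathcal F_j$ for $1\le j\le k$.
- For the random-parameter model, take $h_a(x_a^\top\vartheta)=\mathbb E[F(\vartheta)\mid x_a^\top\vartheta]$, with $F$ bounded and centered.

For small $|s|$, the laws $(1+sh_a)P_a$ form an instance in $\mathcal N_\delta$. In the first case, the moment conditions are linear in the laws, and the variance matrix stays positive definite. In the second, we multiply the law of $\vartheta$ by $1+sF$. The perturbed value is $v(\pi)+s\Lambda(h)$, where $\Lambda(h)=\sum_a\pi(a)\mathbb E[h_a(r_a)r_a]$.

**Step 2 (Duality).** Let $S$ be the norm of $\Lambda$ on $\mathcal H$, for the norm $\max_a\|h_a\|_{L^2(P_a)}$. By Hahn–Banach, there are centered $g_a\in L^2(P_a)$ with $\sum_a\operatorname{sd}g_a(r_a)=S$ and
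$$\sum_a\mathbb E\big[(g_a(r_a)-\pi(a)r_a)\,h_a(r_a)\big]=0\qquad\text{for all }h\in\mathcal H. \tag{8}$$
We show that $g\in\mathcal G_k$ up to additive constants. This gives $S^2\ge V_k$.

In the first case, $\mathcal H$ is the common kernel of a finite-dimensional space of functionals on bounded centered tuples. That space is spanned by $h\mapsto\sum_ac_a\mathbb E[h_a(r_a)r_a^j]$ with $c\perp\mathcal F_j$, and the functional in (8) must belong to it. So, almost surely,
$$g_a(r)=\pi(a)r+\sum_{j=1}^kc_{aj}r^j+\text{const},\qquad (c_{aj})_a\perp\mathcal F_j .$$
This is (3).

In the second case, put $\tilde g_a(r)=g_a(r)-\pi(a)r$. By (8), $\sum_a\tilde g_a(x_a^\top w)$ is constant almost everywhere on $U$, and its terms are locally integrable. Fix $a$. For each $a'\ne a$, differentiate in the sense of distributions along a direction orthogonal to $x_{a'}$ but not to $x_a$. This removes all other terms and gives $\tilde g_a^{(A-1)}=0$ on the interval $x_a^\top U$. So each $g_a$ is a polynomial of degree at most $A$. The identity then extends from $U$ to $\mathbb R^d$, which is (2) up to constants.

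**Step 3 (Information).** Fix $h\in\mathcal H$ with $\max_a\|h_a\|_{L^2(P_a)}\le1$ and $|h_a|\le K$. Let $|s|\le\tau$, with $\tau$ small. For any algorithm, the likelihood ratio of the history with respect to $P$ is $\prod_t(1+sh_{a_t}(r_t))$. Its score is a sum of martingale differences with conditional variances
$$\int\frac{h_{a_t}^2}{1+sh_{a_t}}\,dP_{a_t}\le\frac1{1-\tau K}.$$
By (T6), the maximal MSE over this family is at least
$$\frac{\Lambda(h)^2}{n/(1-\tau K)+\varpi^2/\tau^2}.$$
Multiply by $n$, let $n\to\infty$ and then $\tau\to0$, and take the supremum over $h$. The limit is $S^2\ge V_k$. ∎

## D Table of Notations

| Notation | Definition |
|---|---|
| $x_a$, $z$ | Feature of action $a$; mean feature under $\pi$ |
| $M_j$, $m_j$ | Raw and central reward moments |
| $\mathcal F_j$ | Forms of degree $j$, restricted to the actions |
| $\mathcal M_k$ | Instances with $M_j\in\mathcal F_j$ for $j\le k$ |
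| $\mathcal G_k$ | Unbiased polynomial transforms of degree at most $k$ |
| $V_1/n$, $V_k/n$ | Oracle loss; optimal first-order loss in $\mathcal M_k$ |
| $\vartheta$, $\xi$ | Random parameter; its whitened version |
| $\Phi_a$ | Free Fisher information of $\eta_a/\sigma_a$ |
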